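# A CHARACTERIZATION OF METRIC REGULARITY FOR BANG-SINGULAR EXTREMALS WITH COMMUTING CONTROL FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth control-affine Mayer problems with box constraints on the control and with terminal equality and inequality constraints. The control vector fields are assumed to commute, which is automatic for scalar control. The maximum principle in normal form is written as a generalized equation, with controls measured in $L_1$ and switching functions in $W^2_1$. The reference extremal need not be optimal, and its bang and singular arcs may be arranged in any way. We prove that metric regularity and strong metric regularity are equivalent. Both hold if and only if three conditions are met: the strict generalized Legendre–Clebsch condition at double zeros of the switching functions, a linear independence condition, and a Morse index condition. The main tool is an $L_1$ estimate for coupled two-phase obstacle problems on an interval. Under the three conditions, the control has bounded variation, it is Lipschitz stable in $L_1$, and the Josephy–Newton method converges locally quadratically, controls included.

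*2020 Mathematics Subject Classification.* 49K40, 49J53, 49K15, 49M15.

*Key words and phrases.* Bang-singular control, metric regularity, strong regularity, Goh transformation, Morse index, Josephy–Newton method.

## 1. Introduction

When the control enters the dynamics linearly and is confined to a box, each of its components follows the sign of a switching function. Where that function vanishes on an interval, the component is singular, and maximization of the Hamiltonian does not determine it. Small changes of the data may then create or destroy arcs. This is the main obstacle to a perturbation theory for such problems.

In other problem classes, the theory rests on Robinson's strong regularity [26]. For nonlinear programs it is equivalent to metric regularity and has explicit characterizations; see Kojima [19] and Dontchev and Rockafellar [10]. Ma and Sun [20] recently extended the equivalence to $C^2$-cone reducible constraints. Control problems which are coercive in the control were treated in [8, 9]. For bang-bang controls, sufficient conditions for several variants of metric regularity are given in [22, 24, 25].

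Less is known in the presence of singular arcs. Second-order optimality conditions are obtained through Goh's transformation [17]; see [2, 7]. Results on stability [13, 14, 23], shooting [3] and discretization [15] assume a prescribed sequence of arcs. The closest work is Felgenhauer's paper [16]. She included a differential equation for the switching function in the optimality system and proposed an inexact Josephy–Newton method for scalar bang-singular-bang controls. For a constant control field, she proved superlinear convergence of states and adjoints. She left open the general case and convergence rates for the controls in $L_1$. She also raised the question whether metric regularity applies to such problems at all.

We address two questions: (i) in which spaces can the optimality system be metrically regular along singular arcs, and (ii) at exactly which extremals is it so?

Section 2 gives the answers. We keep the formulation of [16], but measure controls in $L_1$ and switching functions in $W^2_1$. Theorem 2.1 states that, for commuting control fields, metric regularity, strong metric regularity and the explicit conditions (R1)–(R3) are then equivalent. Neither optimality, nor strict complementarity, nor a finite number of arcs is assumed. To our knowledge, no necessary and sufficient condition was previously available for extremals with singular arcs, even for scalar control.

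In Section 3 the system is reduced to one inclusion for the switching function, which has the form of a two-phase obstacle problem. Section 4 proves sufficiency. For scalar control, the required $L_1$ estimate is of the type found by Brezis and Strauss [5]. For several controls the comparison principle is lost, and we replace the absolute value by a norm built from products of orthogonal projections. Necessity is proved in Section 5. Section 6 treats stability, Newton's method, bounded variation and local minimizers, and ends with an example. Noncommuting control fields, abnormal extremals and state constraints are not considered.

**Notations.** The norms of $L_q$ and $W^k_q$ are $\|\cdot\|_q$ and $\|\cdot\|_{k,q}$. We put $[f,g]=Dg\,f-Df\,g$. The set $\operatorname{Sign}\sigma$ is $\{1\}$, $\{-1\}$ or $[-1,1]$ for $\sigma>0$, $\sigma<0$ or $\sigma=0$; for vectors it is taken componentwise. For an index set $I$, the symbols $\xi_I$ and $\Gamma_I$ denote a subvector and a principal submatrix. The letter $c$ stands for positive constants which may change from line to line.

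## 2. The problem. Regularity conditions

### 2.1. The generalized equation

Let $g=(g_1,\dots,g_m)$, and let $\mathcal J=\mathcal J_0\cup\mathcal J_1$ be a finite set of positive indices. The problem is

**(CP)** minimize $k_0(x(1))$ subject to
$$\dot x=f(x)+g(x)u,\qquad x(0)=a\in\mathbb R^n,\qquad |u_i|\le1\quad(i=1,\dots,m),$$
$$k_j(x(1))=0\quad(j\in\mathcal J_0),\qquad k_j(x(1))\le0\quad(j\in\mathcal J_1).$$

The only standing assumption is

**(H0)** *The fields $f,g_i$ are of class $C^4$, the functions $k_0,k_j$ are of class $C^3$, and $[g_i,g_j]=0$ for all $i,j$.*

Put $k=(k_j)_{j\in\mathcal J}$, $H=p^T(f+gu)$ and $h_i(x,p)=p^T[f,g_i](x)$. Let $N_{\mathcal K}$ be the normal cone mapping of $\mathcal K=\{\lambda:\lambda_j\ge0,\ j\in\mathcal J_1\}$, and let
$$N(u)=\{\sigma\in W^2_1:\ u\in\operatorname{Sign}\sigma\text{ a.e.}\}.$$
The maximum principle in normal form reads

**(VI)** Find $w=(x,u,p,\sigma,\lambda)$ such that
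$$\dot x-f(x)-g(x)u=0,\qquad x(0)=a,\tag{2.1}$$
$$\dot p+\nabla_xH(x,u,p)=0,\qquad p(1)+\nabla(k_0+\lambda^Tk)(x(1))=0,\tag{2.2}$$
$$\dot\sigma-h(x,p)=0,\qquad\sigma(1)=g(x(1))^Tp(1),\tag{2.3}$$
$$\sigma\in N(u),\qquad k(x(1))\in N_{\mathcal K}(\lambda).\tag{2.4}$$

Because the fields $g_i$ commute, (2.1)–(2.3) imply $\sigma=g(x)^Tp$. We write (VI) as $0\in\psi(w)+\mathcal F(w)$, where $\mathcal F$ collects the cones in (2.4). The unknowns and the residuals, in the order listed, belong to
$$X=W^1_1\times L_1\times W^1_1\times W^2_1\times\mathbb R^{\mathcal J},\qquad Y=(L_1\times\mathbb R^n)^2\times(W^1_1\times\mathbb R^m)\times W^2_1\times\mathbb R^{\mathcal J}.$$
Since $W^1_1$ is an algebra embedded in the continuous functions, $\psi:X\to Y$ is of class $C^2$. The graph of $\mathcal F$ is closed.

Fix a solution $w^*$. We call (VI) *metrically regular* at $w^*$ if, for some $\kappa$ and all $(w,e)$ near $(w^*,0)$,
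$$\operatorname{dist}\big(w,(\psi+\mathcal F)^{-1}(e)\big)\le\kappa\operatorname{dist}\big(e,\psi(w)+\mathcal F(w)\big).$$
It is *strongly metrically regular* if $(\psi+\mathcal F)^{-1}$ has a single-valued Lipschitz localization around $0$ for $w^*$. The second property implies the first.

### 2.2. The second variation

Along $w^*$, put $A=D_x(f+gu^*)$, $B=g$, $C=\nabla^2_{xx}H$, $P=\nabla^2_{xu}H$ and $K=\nabla^2(k_0+\lambda^{*T}k)(x^*(1))$. For $v\in L_1$, let $\dot z=Az+Bv$, $z(0)=0$, and define
$$\Omega(v)=z(1)^TKz(1)-\int_0^1(z^TCz+2z^TPv)\,dt,\qquad\ell_j(v)=\nabla k_j(x^*(1))^Tz(1).$$
The matrix function
$$\Gamma_{ij}(t)=p^*(t)^T[g_j,[f,g_i]](x^*(t))$$
is Lipschitz, and it is symmetric by the Jacobi identity. We have
$$\ddot\sigma^*_i=p^{*T}[f,[f,g_i]](x^*)+(\Gamma u^*)_i,\tag{2.5}$$
so $\sigma^*\in W^2_\infty$.

We regard $\mathbb R^m$-valued functions as scalar functions on $T_0=[0,1]\times\{1,\dots,m\}$. Neighborhoods are relative to $T_0$.

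Goh's transformation identifies $v$ with $(y,b)$, where $y(t)=\int_0^tv\,ds$ and $b=y(1)$. It embeds $L_1$ densely in $\mathcal H=L_2\times\mathbb R^m$. This space is the dual of $W^1_2$ under the pairing
$$\langle\eta,\varphi\rangle=b^T\varphi(1)-\int_0^1y^T\dot\varphi\,dt,\qquad\eta=(y,b).$$
It contains the measures on $T_0$. By compactness of $W^1_2\subset C(T_0)$, weak* convergent sequences of measures converge in $\mathcal H$. By Lemma 3.1 below, $\Omega$ and $\ell_j$ extend continuously to $\mathcal H$.

For closed $F\subset T_0$, let $\mathcal H(F)$ be the closed span of the Dirac measures $\delta_\tau$, $\tau\in F$. It is the annihilator of the functions vanishing on $F$. To describe it explicitly, extend $y$ by $0$ for $t<0$ and by $b$ for $t>1$. Then $\eta\in\mathcal H(F)$ means that each $y_i$ is constant on every interval of $\mathbb R$ containing no $t$ with $(t,i)\in F$. If $\tau$ is isolated in $F$, then $\eta\{\tau\}$ denotes the jump of $y$ at $\tau$. For a measure, this is its mass at $\tau$.

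The following subsets of $T_0$ describe the extremal:

- $Z=\{\sigma^*=0\}$. It splits into the set $Z_1$ of simple zeros, where $\dot\sigma^*\neq0$, and the set $Z_2$ of double zeros, where $\dot\sigma^*=0$.
- $S$ is the set of points having no neighborhood on which $u^*=1$ a.e., and no neighborhood on which $u^*=-1$ a.e.

The set $S$ is closed and contained in $Z$. The difference $Z\setminus S$ is where strict complementarity fails. With $d=\frac12|\dot\sigma^*|$, define
$$Q(\eta)=\Omega(\eta)+\sum_{\tau\in Z_1}d(\tau)\,\eta\{\tau\}^2,\qquad\eta\in\mathcal H(Z).\tag{2.6}$$
The added terms are the familiar contributions of bang-bang switches [1, 21].

This form is bounded even if $Z_1$ is infinite. All but at most $2m$ points $\tau\in Z_1$ have neighboring zeros on both sides, at distances $\Delta_\pm$ say. Rolle's theorem gives $2d(\tau)\le\|\ddot\sigma^*\|_\infty\min\Delta_\pm$. If $y_\pm$ are the values of $y$ on the two adjacent intervals, then
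$$d(\tau)\eta\{\tau\}^2\le\|\ddot\sigma^*\|_\infty(\Delta_-y_-^2+\Delta_+y_+^2).$$
These bounds sum to at most $c\|y\|_2^2$.

### 2.3. The characterization

Let $\mathcal A$ be the set of active terminal constraints, and let $\mathcal A_+=\mathcal J_0\cup\{j\in\mathcal J_1:\lambda_j^*>0\}$. Put $I(t)=\{i:(t,i)\in Z_2\}$ and
$$\mathcal V_{\min}=\{\eta\in\mathcal H(S):\ell_j(\eta)=0,\ j\in\mathcal A\},\qquad\mathcal V_{\max}=\{\eta\in\mathcal H(Z):\ell_j(\eta)=0,\ j\in\mathcal A_+\}.$$
The regularity conditions are:

**(R1)** *The matrix $\Gamma_{I(t)}(t)$ is positive definite whenever $I(t)\ne\emptyset$.*

**(R2)** *The functionals $\ell_j$, $j\in\mathcal A$, are linearly independent on $\mathcal H(S)$.*

**(R3)** *$Q(\eta)>0$ for every nonzero $\eta\in\mathcal V_{\max}$ which is $Q$-orthogonal to $\mathcal V_{\min}$.*

**Theorem 2.1.** *Assume (H0), and let $w^*$ be any solution of (VI). For the spaces $X$ and $Y$ above, the following are equivalent:*

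(i) *(VI) is metrically regular at $w^*$;*

(ii) *(VI) is strongly metrically regular at $w^*$;*

(iii) *conditions (R1), (R2) and (R3) hold.*

Condition (R3) has two more familiar forms, which are proved in Section 6.2.

**Theorem 2.2.** *Assume (H0) and (R1).*

(a) *Condition (R3) holds if and only if $Q$ is nondegenerate on both $\mathcal V_{\min}$ and $\mathcal V_{\max}$ and has the same, necessarily finite, Morse index on them.*

(b) *Suppose that (R2) holds and that $u^*$ is a local minimizer of (CP) in $L_1$. Then (R3) holds if and only if $Q$ is coercive on $\mathcal V_{\max}$.*

Part (a) is a counterpart of Kojima's condition [19].

## 3. Reduction to an inclusion for the switching function

### 3.1. The reduced inclusion

Introduce slack variables $r_j\ge0$ for $j\in\mathcal J_1$, and set $r_j=0$ for $j\in\mathcal J_0$. Put $r^*=-k(x^*(1))$. For $u$ near $u^*$ in $L_1$, let $x_u$ solve (2.1), and define
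$$\mathcal L(u,\lambda,r)=k_0(x_u(1))+\lambda^T\big(k(x_u(1))+r\big).$$
This function is of class $C^2$, and the solution $\sigma$ of (2.1)–(2.3) equals $-\nabla_u\mathcal L$.

We treat the finite-dimensional unknowns as additional values of the control. Let $D$ contain one point for each multiplier and one for each slack variable. Put $T=T_0\cup D$, where the points of $D$ are isolated and have measure one. We encode $(u,\lambda,r)$ as a single function $u$ on $T$, as follows:

- at a multiplier point, its value is $\lambda_j-\lambda_j^*$;
- at a slack point, its value is $r_j-r_j^*$ if $r_j^*>0$, and $r_j-1$ if $r^*_j=0$.

Near the reference point, the relation $u\in\operatorname{Sign}\sigma$ means $\sigma=0$ at multiplier points. At slack points it means that $\sigma$ lies in the normal cone $N_+(r_j)$ to $\mathbb R_+$.

Until the end of Section 5, all function spaces refer to $T$. In particular, elements of $\mathcal H$ are triples $\eta=(y,b,\eta_D)$. At the reference point, put
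$$\sigma^*=-\nabla\mathcal L,\qquad\Lambda=-\nabla^2\mathcal L .$$
Then $u^*\in\operatorname{Sign}\sigma^*$ on $T$, and $\Lambda$ is symmetric.

**Lemma 3.1.** *The operator $\Lambda$ is bounded from $L_1$ to $W^2_1$, and it extends to a bounded operator from $\mathcal H$ to $W_2^1$. There are bounded operators $E_1:\mathcal H\to W^1_2$ and $E_2:\mathcal H\to L_2$ such that, on $(0,1)$,*
$$\frac{d}{dt}\Lambda\eta=\Gamma y+E_1\eta,\qquad\frac{d^2}{dt^2}\Lambda v=\Gamma v+E_2v\tag{3.1}$$
*for all $\eta\in\mathcal H$ and all measures $v$. In particular, $-\langle\eta,\Lambda\eta\rangle-\int_0^1y^T\Gamma y\,dt$ is a compact form on $\mathcal H$.*

*Proof.* Let $(z,q,\rho)$ be the variations of $(x,p,\sigma)$ in (2.1)–(2.3), so that $\rho=\Lambda v$ on $T_0$. We have $\dot q=-A^Tq-Cz-Pv$ and $\dot\rho=h_xz+h_pq$. The matrices $B$ and $P$ are Lipschitz. The functions $\zeta=z-By$ and $\tilde q=q+Py$ satisfy
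$$\dot\zeta=A\zeta+(AB-\dot B)y,\qquad\dot{\tilde q}=-A^T\tilde q-C\zeta+(A^TP-CB+\dot P)y.$$
Moreover, $\zeta(0)=0$, and $\tilde q(1)$ is linear in $(\zeta(1),b,v_D)$. Hence $\zeta$ and $\tilde q$ are bounded in $W^1_2$ by $c\|v\|_{\mathcal H}$. The same bound holds for $z(1)$, $\rho(1)$ and $(\Lambda v)_D$.

Next,
$$(h_xB-h_pP)_{ij}=p^TD[f,g_i]\,g_j-p^TDg_j\,[f,g_i]=\Gamma_{ij}.$$
Thus (3.1) holds with $E_1\eta=h_x\zeta+h_p\tilde q$ and $E_2\eta=\dot\Gamma y+\frac d{dt}E_1\eta$. The last assertion follows because $W^1_2\subset L_2$ is compact. □

Consider the graph and the mapping
$$\mathcal G=\{(u,\sigma)\in L_1\times W^2_1:\ u\in\operatorname{Sign}\sigma\text{ a.e. on }T\},\qquad\Pi(u,\sigma)=\sigma-\Lambda u .$$
We call $\Pi$ (strongly) metrically regular if the mapping $u\mapsto\{\Pi(u,\sigma):(u,\sigma)\in\mathcal G\}$ is so at $u^*$ for $\Pi(u^*,\sigma^*)$.

For any pair $(\bar u,\bar\sigma)\in\mathcal G$, define $Z,Z_1,Z_2,S$ and $d$ on $T_0$ as in Section 2.2. A point $\tau\in D$ is added to $Z$ if $\bar\sigma(\tau)=0$, and to $S$ if $|\bar u(\tau)|<1$. We set $d=0$ on $D$.

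If $\bar\sigma\in W^2_\infty$, then
$$Q(\eta)=-\langle\eta,\Lambda\eta\rangle+\sum_{\tau\in Z_1}d(\tau)\eta\{\tau\}^2$$
is bounded on $\mathcal H(Z)$. The associated bilinear form satisfies
$$Q(\eta,\delta_\tau)=d(\tau)\eta\{\tau\}-(\Lambda\eta)(\tau),\qquad\tau\in Z,\tag{3.2}$$
where the first term is absent if $d(\tau)=0$. At the reference pair and for $\eta_D=0$, this form is (2.6).

**Lemma 3.2.** (a) *(VI) is (strongly) metrically regular at $w^*$ if and only if $\Pi$ is.*

(b) *Conditions (R2) and (R3) together are equivalent to the following condition at $(u^*,\sigma^*)$:*

**(A)** *$Q(\eta)>0$ for every nonzero $\eta\in\mathcal H(Z)$ which is $Q$-orthogonal to $\mathcal H(S)$.*

*Proof.* (a) For a $C^1$ map $\psi$ between Banach spaces and a mapping $\mathcal F$ with closed graph, both properties are unchanged when $\psi$ is replaced by its linearization at $w^*$ [11, Sections 5E, 5F].

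The perturbed linearizations of (2.1)–(2.3) determine $(x,p,\sigma)$ as continuous affine functions of $(u,\lambda)$ and the perturbation. Inserting these into (2.4) leaves
$$\sigma^{\rm lin}(u,\lambda)+e'\in N(u),\qquad k(x^*(1))+\ell(u-u^*)+e''\in N_{\mathcal K}(\lambda).$$
Here $(e',e'')$ is a bounded linear function of the perturbation, and this function has a bounded right inverse.

The second inclusion is equivalent to
$$k(x^*(1))+\ell(u-u^*)+e''+r=0,\qquad-\lambda_j\in N_+(r_j)\quad(j\in\mathcal J_1).$$
A perturbation of the last relation can be absorbed by a shift of $\lambda$, which changes $e'$ by a bounded linear term. Near the reference point, the resulting system is $\Pi(u,\sigma)=\Pi(u^*,\sigma^*)+e$ with $(u,\sigma)\in\mathcal G$.

In each step, solutions and perturbations correspond through continuous affine maps in both directions. Thus both regularity properties are preserved.

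(b) Write $\eta=(\eta_0,\delta\lambda,\delta r)$, and let $Q_0$ denote the form (2.6). Then
$$Q(\eta)=Q_0(\eta_0)+2\,\delta\lambda^T(\ell(\eta_0)+\delta r).$$
In $\mathcal H(Z)$ we have $\delta r_j=0$ for $j\in\mathcal A_+$. In $\mathcal H(S)$ we have $\delta r_j=0$ for $j\in\mathcal A$. Hence $\eta\in\mathcal H(Z)$ is $Q$-orthogonal to $\mathcal H(S)$ exactly when
$$\delta r=-\ell(\eta_0),\qquad\delta\lambda_j=0\quad(j\notin\mathcal A),\qquad Q_0(\eta_0,\cdot)+\delta\lambda^T\ell=0\ \text{ on }\mathcal H(S\cap T_0).$$
In that case $\eta_0\in\mathcal V_{\max}$ and $Q(\eta)=Q_0(\eta_0)$.

For $\eta_0=0$, condition (A) says $\delta\lambda=0$, which is (R2). For $\eta_0\neq0$ it is (R3), because a suitable $\delta\lambda$ exists if and only if $Q_0(\eta_0,\cdot)$ vanishes on $\mathcal V_{\min}$. □

### 3.2. Limits of difference quotients

For two pairs $(u,\sigma),(u',\sigma')\in\mathcal G$ we have
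$$(u'-u)(\sigma'-\sigma)\ge0\quad\text{a.e. on }T.\tag{3.3}$$
Suppose that $\dot\sigma$ and $\dot\sigma'$ have the same strict sign on a compact interval $J\subset T_0$. Then $u$ and $u'$ differ on a single subinterval of $J$, where $\sigma$ keeps its sign and $|\sigma|\le|\sigma'-\sigma|$. Therefore
$$\int_J|u'-u|\,dt\le\frac{2\max_J|\sigma'-\sigma|}{\min_J|\dot\sigma|}.\tag{3.4}$$

**Lemma 3.3.** *Let $(u_n,\sigma_n)$ and $(u_n',\sigma_n')$ converge in $\mathcal G$ to $(\bar u,\bar\sigma)$, and let $\varepsilon_n>0$. Suppose that $v_n=(u_n'-u_n)/\varepsilon_n$ converges weak\* to a measure $\mu$, and that $(\sigma_n'-\sigma_n)/\varepsilon_n\to\rho$ uniformly. With $Z,S,d$ taken at $(\bar u,\bar\sigma)$, the following hold.*

(a) *$\operatorname{supp}\mu\subset Z$, and the measure $\rho\mu$ is nonnegative.*

(b) *$\rho(\tau)\mu\{\tau\}\ge d(\tau)\mu\{\tau\}^2$ for $\tau\in Z_1$.*

(c) *$\rho(\tau)=d(\tau)\mu\{\tau\}$ for $\tau\in S$.*

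(d) *Suppose that $(u_n,\sigma_n)=(\bar u,\bar\sigma)$ for all $n$, and that $\bar u=s\in\{-1,1\}$ on an open neighborhood of $\tau\in Z$. Then $s\mu\le0$ on that neighborhood, and $s\big(\rho(\tau)-d(\tau)\mu\{\tau\}\big)\ge0$.*

*Proof.* On a compact set disjoint from $Z$, we have $v_n=0$ for large $n$. Together with (3.3), this gives (a).

Apply (3.4) on intervals shrinking to $\tau\in Z_1$. This yields
$$d(\tau)|\mu\{\tau\}|\le|\rho(\tau)|,\tag{3.5}$$
which is trivial at the other points of $Z$. Now (b) follows from (a).

For (c), the case $\tau\in D$ is immediate, since $\sigma_n(\tau)=\sigma'_n(\tau)=0$ for large $n$. Let $\tau\in S\cap T_0$. By (a) and (3.5), it suffices to prove
$$|\rho(\tau)|\le d(\tau)|\mu\{\tau\}|.\tag{3.6}$$
Interchanging the two sequences if necessary, assume $\rho(\tau)>\gamma>0$. On a small compact interval $J$ around $\tau$, and for large $n$, we have $\sigma_n'-\sigma_n>\gamma\varepsilon_n$. In particular, $v_n\ge0$ there.

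Since $\tau\in S$, for large $n$ we have $u_n\not\equiv-1$ and $u_n'\not\equiv1$ on $J$. Hence
$$\sigma_n\ge0\text{ somewhere in }J,\qquad\sigma'_n\le0\text{ somewhere in }J.\tag{3.7}$$
So $\sigma_n$ takes every value in $(-\gamma\varepsilon_n,0)$ on $J$. The set where it takes these values has measure at least $\gamma\varepsilon_n/\max_J|\dot\sigma_n|$. On this set $u'_n-u_n=2$. Thus
$$\max_J|\dot\sigma_n|\int_Jv_n\,dt\ge2\gamma .$$
Let $n\to\infty$ and then shrink $J$. We obtain $d(\tau)\mu\{\tau\}\ge\gamma$, which proves (3.6).

For (d), let $s=1$; the other case is symmetric. Then $v_n\le0$ on the given neighborhood, so only the case $\rho(\tau)<0$ needs attention. It cannot occur for $\tau\in D$, since $u_n'(\tau)\to1$ forces $\sigma_n'(\tau)\ge0$. For $\tau\in T_0$ we have $\sigma_n(\tau)=0$, and $u_n'\not\equiv-1$ on $J$ for large $n$. Hence (3.7) holds with the sequences interchanged. This gives (3.6), and (d) follows. □

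## 4. Sufficiency of the conditions

### 4.1. An $L_1$ estimate for coupled obstacle problems

**Theorem 4.1.** *Let $R$ be a symmetric positive definite $m\times m$ matrix. There is a constant $c_R$, independent of the interval $[t',t'']$, such that*
$$\|v\|_1\le c_R\big(\|\ddot\rho-Rv\|_1+|\dot\rho(t')|+|\dot\rho(t'')|\big)$$
*for all $\rho\in W^2_1(t',t'';\mathbb R^m)$ and $v\in L_1(t',t'';\mathbb R^m)$ satisfying $v_i\rho_i\ge0$ a.e. for each $i$.*

Equip $\mathbb R^m$ with the norm $|\xi|_R=(\xi^TR^{-1}\xi)^{1/2}$. The orthogonal projection onto the hyperplane $\{\xi_i=0\}$ is
$$\pi_i\xi=\xi-\frac{\xi_i}{R_{ii}}R\mathbf e_i,$$
where $\mathbf e_i$ is the $i$-th unit vector. Define
$$\Phi(\xi)=\sup\sum_\nu|\xi^{\nu+1}-\xi^\nu|_R ,$$
with the supremum taken over all finite paths $\xi^0=\xi$, $\xi^{\nu+1}=\pi_{i_\nu}\xi^\nu$.

Finiteness of such path lengths is known [18]. Norms of this kind occur in the theory of paracontracting matrices [4], and related norms are used for the Skorokhod problem [12]. We include a proof of finiteness.

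**Lemma 4.2.** *$\Phi(\xi)\le c|\xi|$.*

*Proof.* Put $\Xi_I=\{\xi:\xi_I=0\}$. We show by induction on $|I|$ that a path using only indices from $I$ has length at most $c\operatorname{dist}(\xi^0,\Xi_I)$. The case $I=\emptyset$ is trivial.

By Pythagoras' theorem, each step decreases $\operatorname{dist}^2(\cdot,\Xi_I)$ by the square of its length. Cut the path into blocks, ending a block as soon as all indices of $I$ have occurred in it.

Consider a complete block starting at $\xi$. Let $\varepsilon^2$ be the decrease of $\operatorname{dist}^2(\cdot,\Xi_I)$ along it, so that every step has length at most $\varepsilon$. List the indices as $i_1,i_2,\dots$ in order of first occurrence.

By the induction hypothesis, the part of the block before the first use of $i_j$ has length at most $c\sum_{l<j}|\xi_{i_l}|$. The next step lands in the hyperplane where the coordinate $i_j$ vanishes. Hence
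$$|\xi_{i_j}|\le c\Big(\varepsilon+\sum_{l<j}|\xi_{i_l}|\Big).$$
It follows that $\operatorname{dist}(\xi,\Xi_I)\le c\varepsilon$, and that the block has length at most $c\varepsilon\le c\operatorname{dist}(\xi,\Xi_I)$.

Thus every complete block reduces the distance to $\Xi_I$ by a fixed factor less than one. A final incomplete block is covered by the induction hypothesis. Summing a geometric series finishes the proof. □

*Proof of Theorem 4.1.* The function $\Phi$ is a finite supremum of seminorms, in the sense that it is everywhere finite, so it is convex and globally Lipschitz. By its definition,
$$\Phi(\xi)\ge|\xi-\pi_i\xi|_R+\Phi(\pi_i\xi).$$
Every subgradient $\omega\in\partial\Phi(\xi)$ therefore satisfies $\omega^T(\xi-\pi_i\xi)\ge|\xi-\pi_i\xi|_R$. This means
$$(R\omega)_i\operatorname{sign}\xi_i\ge\sqrt{R_{ii}}\qquad\text{if }\xi_i\ne0.$$

Let $v\in\mathbb R^m$ satisfy $v_i\xi_i\ge0$ for all $i$. Approximate $\xi$ by vectors which satisfy the same inequalities and have no zero component. A limit of subgradients at these vectors is a subgradient at $\xi$. So the directional derivative satisfies
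$$\Phi'(\xi;Rv)=\max_{\omega\in\partial\Phi(\xi)}\omega^TRv\ge\sum_i\sqrt{R_{ii}}\,|v_i|.\tag{4.1}$$

Extend $\rho$ to a $C^1$ function which is affine on both sides of $[t',t'']$. By convexity of $\Phi$ and subadditivity of $\Phi'(\xi;\cdot)$,
$$\Phi(\rho(t+\varepsilon))+\Phi(\rho(t-\varepsilon))-2\Phi(\rho(t))\ge\Phi'\big(\rho(t);\rho(t+\varepsilon)+\rho(t-\varepsilon)-2\rho(t)\big).$$
Divide by $\varepsilon^2$ and integrate over $[t',t'']$. On the left, only contributions from $\varepsilon$-neighborhoods of the endpoints remain. On the right, the second difference quotients converge to $\ddot\rho$ in $L_1$. Letting $\varepsilon\to0$, we get
$$\int_{t'}^{t''}\Phi'(\rho;\ddot\rho)\,dt\le c\big(|\dot\rho(t')|+|\dot\rho(t'')|\big).$$
The function $\Phi'(\xi;\cdot)$ is Lipschitz, uniformly in $\xi$. The assertion now follows from (4.1). □

### 4.2. A model inclusion

Assume (R1). Put $\theta^0_i=|\sigma_i^*|+|\dot\sigma_i^*|$. For each $t$, a Schur complement argument shows that $\Gamma(t)+M\operatorname{diag}\theta^0(t)$ is positive definite for large $M$. By compactness, one $M$ serves for all $t$.

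For small $\varepsilon>0$, let $\theta_i=\max\{\theta_i^0-\varepsilon,0\}$. Then
$$\Gamma_0=\Gamma+M\operatorname{diag}\theta$$
is Lipschitz and uniformly positive definite. The support of $\theta$ is disjoint from $Z_2$. It therefore contains only finitely many zeros of $\sigma^*$, all of them simple.

Define $\rho=\Lambda_0\eta$ by $\dot\rho=\Gamma_0y$, $\rho(1)=-b$ and $\rho_D=-\eta_D$. This operator is symmetric, and
$$-\langle\eta,\Lambda_0\eta\rangle=\int_0^1y^T\Gamma_0y\,dt+|b|^2+|\eta_D|^2\ge c\|\eta\|^2_{\mathcal H}.\tag{4.2}$$

**Lemma 4.3.** *Under (R1), the form $Q$ at the reference pair is the sum of a coercive form and a compact form on $\mathcal H(Z)$.*

*Proof.* On $\mathcal H(Z)$, the map $\eta\mapsto\theta y$ has finite rank. By Lemma 3.1, $\langle\eta,(\Lambda-\Lambda_0)\eta\rangle$ is therefore compact there. The jump terms in $Q$ are nonnegative, so (4.2) gives the assertion. □

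**Lemma 4.4.** *The map $\Pi_0(u,\sigma)=\sigma-\Lambda_0u$ is a bijection of $\mathcal G$ onto $W^2_1$, and its inverse is Lipschitz.*

*Proof.* Given $\xi\in W^2_1$, minimize the continuous convex functional $-\frac12\langle u,\Lambda_0u\rangle-\langle u,\xi\rangle$ over the weakly compact set $\{|u|\le1\}\subset L_2(T)$. A minimizer satisfies $u\in\operatorname{Sign}(\Lambda_0u+\xi)$. Hence $\Pi_0$ is onto.

Let $(v,\rho)$ be the difference of two pairs in $\mathcal G$, and put $e=\rho-\Lambda_0v$. By (3.3) and (4.2), $c\|v\|_{\mathcal H}^2\le\langle v,e\rangle$. So $\|v\|_{\mathcal H}\le c\|e\|_{1,2}$. Since $\dot\rho=\Gamma_0y+\dot e$, it follows that
$$|v_D|+\|\rho\|_{1,2}+|\dot\rho(0)|+|\dot\rho(1)|+\|\ddot\rho-\Gamma_0v\|_1\le c\|e\|_{2,1}.\tag{4.3}$$

Choose a finite smooth partition of unity on $[0,1]$ with the following property. On the support of each member $\chi$, the matrix $\Gamma_0$ differs from a constant positive definite matrix $R$ by at most $1/(2c_R)$. Apply Theorem 4.1 to $\chi\rho$ and $\chi v$, using
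$$(\chi\rho)^{\cdot\cdot}-R\chi v=\chi(\ddot\rho-\Gamma_0v)+(\Gamma_0-R)\chi v+2\dot\chi\dot\rho+\ddot\chi\rho .$$
The second term is absorbed on the left, and (4.3) bounds the others. Summation gives $\|v\|_1\le c\|e\|_{2,1}$. Then also $\|\rho\|_{2,1}\le c\|e\|_{2,1}$. □

### 4.3. Proof of Theorem 2.1, (iii) ⇒ (ii)

Let $(v,\rho)$ be the difference of two pairs of $\mathcal G$ close to $(u^*,\sigma^*)$, and put $e=\rho-\Lambda v$.

*Step 1: an estimate with a compact remainder.* On $\operatorname{supp}\theta$, the function $v$ vanishes except near finitely many simple zeros of $\sigma^*$. So (3.4) gives $\|\theta v\|_1\le c\|\rho\|_\infty$. By (3.1),
$$\frac{d^2}{dt^2}(\Lambda-\Lambda_0)v=-M\theta v+E_2v-\dot\Gamma_0y .$$
Consequently,
$$\|(\Lambda-\Lambda_0)v\|_{2,1}\le c\big(\|v\|_{\mathcal H}+\|\rho\|_\infty\big).\tag{4.4}$$
We also have $\|\rho\|_\infty\le c(\|v\|_{\mathcal H}+\|e\|_{2,1})$. Lemma 4.4 now yields
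$$\|v\|_1\le c\big(\|e\|_{2,1}+\|v\|_{\mathcal H}\big).\tag{4.5}$$

*Step 2: removal of the remainder.* We claim that, on a sufficiently small neighborhood,
$$\|v\|_1\le c\|e\|_{2,1}.\tag{4.6}$$
Suppose not. Then there are two sequences of pairs converging to $(u^*,\sigma^*)$ whose normalized differences satisfy $\|v_n\|_1=1$ and $\rho_n-\Lambda v_n\to0$ in $W^2_1$.

Along a subsequence, $v_n$ converges to a measure $\mu$, both weak* and in $\mathcal H$. Hence $\rho_n\to\rho=\Lambda\mu$ uniformly. By (4.5), $\mu\neq0$.

Lemma 3.3(a) gives $\mu\in\mathcal H(Z)$. By Lemma 3.3(c) and (3.2), $\mu$ is $Q$-orthogonal to $\mathcal H(S)$. Parts (a) and (b) of that lemma give
$$\langle\mu,\Lambda\mu\rangle=\int_T\rho\,d\mu\ge\sum_{\tau\in Z_1}\rho(\tau)\mu\{\tau\}\ge\sum_{\tau\in Z_1}d(\tau)\mu\{\tau\}^2 .$$
Thus $Q(\mu)\le0$, which contradicts (A). This proves (4.6).

*Step 3: existence.* Write $\Pi_0^{-1}(\xi)=(u(\xi),\sigma(\xi))$. On a small open ball around $\Pi_0(u^*,\sigma^*)$, the map
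$$\Pi\circ\Pi_0^{-1}(\xi)=\xi-(\Lambda-\Lambda_0)u(\xi)$$
is continuous, and it is injective by (4.6). Bounded subsets of $L_1\times W^2_1$ are precompact in $\mathcal H\times C(T)$. By (4.4), the subtracted term therefore has precompact range in $W^2_1$.

Schauder's theorem on invariance of domain states that an injective map of the form identity minus a continuous compact map, defined on an open subset of a Banach space, has open range [6, Chapter 2]. So $\Pi$ maps a neighborhood of $(u^*,\sigma^*)$ in $\mathcal G$ bijectively onto a neighborhood of $\Pi(u^*,\sigma^*)$. The inverse is Lipschitz by (4.6). Lemma 3.2(a) completes the proof. □

## 5. Necessity of the conditions

Throughout this section, $\Pi$ is metrically regular. Hence there are a constant $\kappa$ and an open neighborhood $\mathcal N$ of $(u^*,\sigma^*)$ in $\mathcal G$ with the following property. For $(\bar u,\bar\sigma)\in\mathcal N$, $e\in W^2_1$ and small $\varepsilon>0$, some $(u,\sigma)\in\mathcal G$ satisfies
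$$\Pi(u,\sigma)=\Pi(\bar u,\bar\sigma)+\varepsilon e,\qquad\|u-\bar u\|_1\le\kappa\varepsilon\|e\|_{2,1}.\tag{5.1}$$

### 5.1. Solvability of limiting problems

In this subsection, $Z,S,d,Q$ belong to an arbitrary pair $(\bar u,\bar\sigma)\in\mathcal N$ with $\bar\sigma\in W^2_\infty$.

**Lemma 5.1.** *Let $F$ be closed with $S\subset F\subset Z$. Let $F'=F$, or let $F'=F\cup\{\tau_0\}$ with $\tau_0\in Z\setminus F$. For every $e\in W^2_1$ there is a measure $\mu$ on $F'$, of total variation at most $\kappa\|e\|_{2,1}$, such that*
$$Q(\mu,\eta)=\langle\eta,e\rangle\qquad\text{for all }\eta\in\mathcal H(F).\tag{5.2}$$
*In the second case, if $s=\pm1$ is the value of $\bar u$ near $\tau_0$, then also*
$$s\mu\{\tau_0\}\le0,\qquad s\big(e(\tau_0)-Q(\mu,\delta_{\tau_0})\big)\ge0.\tag{5.3}$$

*Proof.* We first construct pairs $(u_\delta,\sigma_\delta)\in\mathcal G$ which converge to $(\bar u,\bar\sigma)$ as $\delta\to0$. Their sets $Z_\delta$ and $S_\delta$ will have these properties:

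1. $Z_\delta$ lies within distance $\delta$ of $F'$.
2. Every point of $F$ lies within distance $2\delta$ of $S_\delta$.
3. If $\tau_0$ is present, then $\sigma_\delta=\bar\sigma$ near $\tau_0$, and $u_\delta=s$ on a neighborhood of $\tau_0$ independent of $\delta$.

Choose a smooth $\chi\ge0$ which vanishes within distance $\delta/2$ of $F'$ and is positive at distance at least $\delta$ from $F'$. Since $S\subset F'$, the control $\bar u$ is locally constant and equal to $\pm1$ on $\operatorname{supp}\chi$. For a small $\varepsilon>0$, add the smooth function $\varepsilon\chi\bar u$ to $\bar\sigma$.

Next choose a finite $\delta$-net in $F$, and modify the pair at each net point $\tau\notin S$.

- If $\tau\in D$, multiply $\bar u(\tau)$ by $1-\varepsilon$.
- If $\tau\in T_0$, let $s'$ be the value of $\bar u$ near $\tau$. Let $\beta\ge0$ be a smooth compactly supported bump with $\beta(0)>0$. Subtract $s'\varepsilon^3\beta((\cdot-\tau)/\varepsilon)$ from the switching function. On the support of this bump, choose the control in the $\operatorname{Sign}$ of the new switching function.

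For fixed $\delta$, all these changes tend to zero in $L_1\times W^2_1$ as $\varepsilon\to0$. Take $\varepsilon$ so small that they have norm at most $\delta$ and properties 1 and 3 hold.

For small $\varepsilon$, the new control is neither identically $1$ nor identically $-1$ on the $\delta$-neighborhood of any net point. By connectedness, each such neighborhood meets $S_\delta$. This gives property 2.

Now apply (5.1) at $(u_\delta,\sigma_\delta)$, and take a weak* limit of the difference quotients. We obtain a measure $\mu_\delta$ of total variation at most $\kappa\|e\|_{2,1}$. Together with $\rho_\delta=\Lambda\mu_\delta+e$, it satisfies the conclusions of Lemma 3.3.

Along a sequence $\delta\to0$, we have $\mu_\delta\to\mu$ weak*, and $\rho_\delta\to\rho=\Lambda\mu+e$ uniformly. By property 1, $\mu$ is supported in $F'$.

For $\tau\in F$, choose $\tau_\delta\in S_\delta$ with $\tau_\delta\to\tau$. Then
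$$\rho_\delta(\tau_\delta)=d_\delta(\tau_\delta)\mu_\delta\{\tau_\delta\},\qquad d_\delta(\tau_\delta)\to d(\tau).$$
If $d(\tau)=0$, the right side of the first equation tends to zero. If $d(\tau)>0$, then $\tau_\delta$ is the only zero of $\sigma_\delta$ in a fixed neighborhood of $\tau$, so $\mu_\delta\{\tau_\delta\}\to\mu\{\tau\}$.

In both cases $\rho(\tau)=d(\tau)\mu\{\tau\}$. By (3.2) and density, this is (5.2). The same passage to the limit in Lemma 3.3(d), using property 3, gives (5.3). □

We call $Q$ *Fredholm* on a closed subspace if the self-adjoint operator representing it there is Fredholm.

**Lemma 5.2.** *Suppose that $Q$ is Fredholm on $\mathcal H(S)$. Then it is represented by an isomorphism on $\mathcal H(S)$, and condition (A) holds at $(\bar u,\bar\sigma)$.*

*Proof.* Let $F=S$ or $F=Z$. If $\eta\in\mathcal H(F)$ is $Q$-orthogonal to $\mathcal H(F)$, then (5.2) gives $\langle\eta,e\rangle=0$ for all $e$. Hence $\eta=0$. So $Q$ is nondegenerate on both spaces, and the first assertion follows.

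Consequently, $\mathcal H(Z)$ is the topological direct sum of $\mathcal H(S)$ and its $Q$-orthogonal complement. Denote the projection onto this complement by $\eta\mapsto\eta^\perp$.

We show by induction on $\nu$ that $Q$ is positive definite on the span of $\delta_{\tau_1}^\perp,\dots,\delta_{\tau_\nu}^\perp$, for distinct points $\tau_i\in Z\setminus S$. Assume this for some $\nu\ge0$. Put $F=S\cup\{\tau_1,\dots,\tau_\nu\}$, and take $\tau_0\in Z\setminus F$. Orthogonalization gives a vector $\eta\in\delta_{\tau_0}+\mathcal H(F)$ which is $Q$-orthogonal to $\mathcal H(F)$. We must show $Q(\eta)>0$.

Given $e$, take $\mu$ from Lemma 5.1. Since $\mu-\mu\{\tau_0\}\eta\in\mathcal H(F)$, we have $Q(\mu,\eta)=\mu\{\tau_0\}Q(\eta)$. By (5.2),
$$\langle\eta,e\rangle-Q(\mu,\eta)=e(\tau_0)-Q(\mu,\delta_{\tau_0}).$$
If $Q(\eta)\le0$, then (5.3) yields
$$s\langle\eta,e\rangle\ge s\mu\{\tau_0\}Q(\eta)\ge0 .$$
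This cannot hold for all $e$, because $\eta\ne0$. The induction is complete.

By density, $Q\ge0$ on the whole complement. A vector of the complement with $Q(\eta)=0$ is then $Q$-orthogonal to the complement, by the Cauchy–Schwarz inequality. Hence it is $Q$-orthogonal to $\mathcal H(Z)$, and so it vanishes. □

### 5.2. The Legendre–Clebsch condition

**Lemma 5.3.** *Condition (R1) holds.*

*Proof.* Fix $t_*$ with $I=I(t_*)\ne\emptyset$.

*Step 1: a nearby pair with finitely many arcs.* Work in each copy of the time axis separately. Mollify the indicator of $\{\operatorname{dist}(\cdot,Z_2)>2\delta\}$ with a kernel of width $\delta$ which is positive exactly on $(-\delta,\delta)$. The resulting function $\chi$ has these properties:

- its zero set $O$ in $T_0$ is a finite union of nondegenerate closed intervals, and $O$ contains the $\delta$-neighborhood of $Z_2$;
- $\chi=1$ outside the $3\delta$-neighborhood of $Z_2$;
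- $|\dot\chi|\le c/\delta$ and $|\ddot\chi|\le c/\delta^2$.

Put $\bar\sigma=\chi\sigma^*$ on $T_0$, and leave the values on $D$ unchanged. On the $3\delta$-neighborhood of $Z_2$ we have $|\sigma^*|\le c\delta^2$ and $|\dot\sigma^*|\le c\delta$. Thus the second derivative of $\sigma^*-\bar\sigma$ is uniformly bounded. It vanishes outside that neighborhood, and a.e. on $Z_2$. So $\bar\sigma\to\sigma^*$ in $W^2_1$ as $\delta\to0$.

The zero set $\bar Z$ of $\bar\sigma$ consists of $O$ and finitely many further points. For small $\delta$, choose an open interval $J$ with closure in $(t_*-\delta,t_*+\delta)\cap(0,1)$, such that the part of $\bar Z$ over $J$ is $J\times I$. Define
$$\bar u=1\ \text{ on }J\times I,\qquad\bar u=(1-\delta)u^*\ \text{ on the rest of }O,\qquad\bar u=u^*\ \text{ elsewhere}.$$
For small $\delta$, the pair $(\bar u,\bar\sigma)$ belongs to $\mathcal N$. Its set $\bar S$ is a finite union of intervals and points, and it has no point over $J$. Let $\bar Q$ be the form of this pair.

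*Step 2: invertibility.* Let $F=\bar S$ or $F=\bar Z$. Suppose that the part of $F$ over an open interval $J'$ is $J'\times I'$. We claim that
$$|\Gamma_{I'}(t)\xi|\ge c_0|\xi|\qquad(t\in J',\ \xi\in\mathbb R^{I'}),\tag{5.4}$$
with $c_0>0$ independent of $\delta$.

Let $|\xi|=1$. Take $\beta\ge0$ with integral one, supported in a short interval $J''\subset J'$ around $t$. Define $e$ by $\ddot e=\xi\beta$, $e(0)=\dot e(0)=0$ and $e_D=0$. Then $\|e\|_{2,1}\le c$.

The measure $\mu$ from Lemma 5.1 has total variation at most $c\kappa$, and it satisfies $\Lambda\mu+e=0$ on $J'\times I'$. Differentiating twice gives
$$\Gamma_{I'}\mu_{I'}+(E_2\mu)_{I'}+\xi\beta=0\quad\text{on }J'.$$
Multiply by $\xi^T$ and integrate over $J''$. This yields
$$1\le c\kappa\Big(\max_{J''}|\Gamma_{I'}\xi|+|J''|^{1/2}\Big).$$
Shrinking $J''$ proves (5.4).

*Step 3: the sign.* Consider the elements $(y,0,0)$ with $y\in L_2$ supported in the intervals of $\bar S$. They form a subspace of finite codimension in $\mathcal H(\bar S)$. On it, $\bar Q$ is a compact perturbation of multiplication by the matrices $\Gamma_{I'}$. By (5.4), $\bar Q$ is Fredholm on $\mathcal H(\bar S)$. So Lemma 5.2 applies.

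Take $\xi\in\mathbb R^I$ and a smooth $\beta$ with compact support in $J$. Put $\eta_n=(\xi\beta(t)\sin nt,0,0)$. These elements belong to $\mathcal H(\bar Z)$ and converge weakly to zero.

Every element of $\mathcal H(\bar S)$ has $y$ constant on $J$. By Lemma 3.1, the functionals $\bar Q(\eta_n,\cdot)$ therefore tend to zero in norm on $\mathcal H(\bar S)$. Hence $\eta_n^\perp-\eta_n\to0$ in $\mathcal H$, and
$$0\le\lim\bar Q(\eta_n^\perp)=\lim\bar Q(\eta_n)=\frac12\int_J\beta^2\,\xi^T\Gamma_I\xi\,dt .$$
Thus $\Gamma_I$ is positive semidefinite on $J$. By (5.4) for $F=\bar Z$, its eigenvalues there are at least $c_0$. Letting $\delta\to0$ gives the same bound at $t_*$. □

*Proof of Theorem 2.1, completed.* The implication (ii) ⇒ (i) is immediate. Assume (i). By Lemma 3.2(a), $\Pi$ is metrically regular. Lemma 5.3 gives (R1). By Lemma 4.3, $Q$ is then Fredholm on $\mathcal H(S)$ at the reference pair. Lemma 5.2 gives (A), and Lemma 3.2(b) gives (R2) and (R3). □

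## 6. Consequences

We return to the notation of Section 2.

### 6.1. Stability and Newton's method

**Corollary 6.1.** *Assume (H0) and (R1)–(R3).*

(a) *Let $f,g,k_0,k,a$ depend on a finite-dimensional parameter. Suppose that they have the smoothness in (H0) jointly in the state and the parameter, that $a$ is smooth, and that the fields $g_i$ commute for each parameter value. Then, for nearby parameter values, (VI) has a locally unique solution in $X$, and this solution is Lipschitz in the parameter. In particular, the control is Lipschitz in $L_1$.*

(b) *Let $\Psi(w):X\to Y$ be linear operators with $\|\Psi(w)-\psi'(w)\|\le c\|w-w^*\|_X$ near $w^*$. There is a ball around $w^*$ such that, for $w^0$ sufficiently close to $w^*$, each inclusion*
$$0\in\psi(w^j)+\Psi(w^j)(w^{j+1}-w^j)+\mathcal F(w^{j+1})$$
*has exactly one solution in that ball, and*
$$\|w^{j+1}-w^*\|_X\le c\|w^j-w^*\|_X^2 .$$

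*Proof.* Part (a) follows from Theorem 2.1 and Robinson's implicit function theorem; see [26] and [11, Section 5F].

For (b) we use the standard contraction argument. Let $\psi_*$ be the linearization of $\psi$ at $w^*$, and let $\Sigma$ be a Lipschitz localization of $(\psi_*+\mathcal F)^{-1}$. Near $w^*$, the solutions of the inclusion are the fixed points of
$$w\mapsto\Sigma\big(\psi_*(w)-\psi(w^j)-\Psi(w^j)(w-w^j)\big).$$
This map has Lipschitz constant $O(\|w^j-w^*\|_X)$, and it moves $w^*$ by $O(\|w^j-w^*\|_X^2)$. Banach's fixed point theorem gives the assertion. □

**Remark 6.2.** Consider the setting of [16], with scalar control, free terminal state and the hypotheses (H1), (H2) of that paper. Then $S=Z=[t_1,t_2]$. Hypothesis (H2) says that $Q$ is coercive on $\mathcal H(Z)$, and (R1) is [16, Lemma 4.3]. So (R1)–(R3) hold.

The multipliers for the control bounds in [16] are the positive and negative parts of $\sigma$ and can be eliminated. The inexact operator used there differs from $\psi'(w^j)$ only in the state and adjoint equations. The differences are products of $y$, bounded coefficients and the current defects of these equations [16, proof of Lemma 3.1]. Since $\|y\|_\infty\le\|v\|_1$, the hypothesis of Corollary 6.1(b) is satisfied.

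Thus both the exact and the inexact method of [16] converge quadratically, with the controls measured in $L_1$ and with $g$ depending on the state. We need smoother data than [16, Theorem 3.6], and a starting point close to $w^*$ in $X$.

### 6.2. Bounded variation, Morse index and local minimizers

**Proposition 6.3.** *Under (H0) and (R1), the control $u^*$ has bounded variation. In particular, (VI) is not metrically regular at any extremal whose control has unbounded variation.*

*Proof.* Fix $t_*$ and put $I=I(t_*)$. For $i\notin I$, the component $u_i^*$ is bang-bang with at most one jump near $t_*$. So we may assume $I\neq\emptyset$. By (2.5),
$$\ddot\sigma^*_I=\Gamma_Iu^*_I+\gamma$$
near $t_*$, with a function $\gamma$ of bounded variation.

Put $R=\Gamma_I(t_*)$. Choose a neighborhood $[t',t'']$ of $t_*$ in $[0,1]$ on which this equation holds and $|\Gamma_I-R|\le1/(2c_R)$. On $[t',t''-\varepsilon]$, apply Theorem 4.1 to
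$$\rho=\sigma_I^*(\cdot+\varepsilon)-\sigma_I^*,\qquad v=u_I^*(\cdot+\varepsilon)-u_I^* .$$
We have $|\dot\rho|\le c\varepsilon$ and $\|\ddot\rho-Rv\|_1\le\|v\|_1/(2c_R)+c\varepsilon$. Hence $\|v\|_1\le c\varepsilon$. Thus $u^*$ has bounded variation near $t_*$, and compactness finishes the proof. □

*Proof of Theorem 2.2.* (a) By Lemma 4.3, $Q$ is Fredholm with finite Morse index on each closed subspace of $\mathcal H(Z)$. Both conditions in (a) imply that $Q$ is nondegenerate on $\mathcal V_{\min}$. In that case $\mathcal V_{\max}$ splits into $\mathcal V_{\min}$ and its $Q$-orthogonal complement. Morse index and nullity are additive under this splitting, which proves (a).

(b) Coercivity implies (R3). Conversely, assume (R3). It suffices to prove $Q\ge0$ on $\mathcal V_{\min}$. Part (a) then shows that $Q$ is positive on $\mathcal V_{\max}\setminus\{0\}$, and Lemma 4.3 makes it coercive there.

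Let $\mathcal D\subset\mathcal H(S)$ be spanned by two kinds of elements:

- functions $v$ with $|v|\le1-|u^*|$;
- measures $\delta_\tau$ at isolated switches, that is, at points where a component of $u^*$ jumps between two bang arcs.

If $\tau\in S$ and $|u^*|=1$ a.e. near $\tau$, then $\tau$ is an isolated switch by Proposition 6.3. At any other $\tau\in S$, the measure $\delta_\tau$ is a limit of multiples of elements of the first kind. So $\mathcal D$ is dense in $\mathcal H(S)$.

Hence it suffices to consider $\eta_0\in\mathcal D\cap\mathcal V_{\min}$. By (R2), there is a finite-dimensional space $V\subset\mathcal D$ which contains $\eta_0$ and is mapped onto $\mathbb R^{\mathcal A}$ by $\ell_{\mathcal A}$.

To each small $\eta\in V$ assign a control $u_\eta$ in the box, as follows. Add the absolutely continuous part of $\eta$ to $u^*$. Shift each switch $\tau$ so that the integral of the control changes by $\eta\{\tau\}$.

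The map $\eta\mapsto u_\eta$ is continuous into $L_1$. The variation $v=u_\eta-u^*$ satisfies
$$\|v\|_1=O(|\eta|),\qquad\|v-\eta\|_{\mathcal H}=o(|\eta|),\qquad-\langle v,\sigma^*\rangle=\tfrac12\sum_\tau d(\tau)\eta\{\tau\}^2+o(|\eta|^2).$$
By Taylor's formula,
$$k_{\mathcal A}(x_{u_\eta}(1))=\ell_{\mathcal A}(\eta)+o(|\eta|),$$
$$\mathcal L(u_\eta,\lambda^*,r^*)-\mathcal L(u^*,\lambda^*,r^*)=\tfrac12Q(\eta)+o(|\eta|^2).$$

Let $E:\mathbb R^{\mathcal A}\to V$ be a right inverse of $\ell_{\mathcal A}$, and put $\eta=\varepsilon\eta_0+E\xi$. For small $\varepsilon$, the continuous map $\xi\mapsto\xi-k_{\mathcal A}(x_{u_\eta}(1))$ sends the ball $|\xi|\le\varepsilon$ into a ball of radius $o(\varepsilon)$. Brouwer's theorem gives a fixed point $\xi=o(\varepsilon)$.

The corresponding control is feasible, and all constraints in $\mathcal A$ remain active. So its cost increment equals the increment of $\mathcal L$, which is $\frac12\varepsilon^2Q(\eta_0)+o(\varepsilon^2)$. Local minimality yields $Q(\eta_0)\ge0$. □

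### 6.3. Test example

For $\alpha\in[0,1]$ and $\gamma\in\mathbb R$, consider
$$\min\ x_3(1)+\tfrac\gamma2\big(x_1(1)-\alpha x_2(1)\big)^2,$$
$$\dot x_1=u,\qquad\dot x_2=1,\qquad\dot x_3=\tfrac12(x_1-\alpha x_2)^2,\qquad x(0)=0,\qquad|u|\le1 .$$
The control $u^*\equiv\alpha$ is extremal, with
$$\sigma^*\equiv0,\qquad\Gamma\equiv1,\qquad Q(y,b)=\|y\|_2^2+\gamma b^2 .$$
For the control $u^*+v$, the switching function satisfies $\dot\sigma=y$ and $\sigma(1)=-\gamma b$.

If $\alpha<1$, then $S=Z=[0,1]$. By Theorem 2.1, (VI) is strongly metrically regular exactly when $\gamma\ne0$. This includes the nonoptimal extremals with $\gamma<0$.

For $\alpha=0$ and $\gamma\neq0$, subtract $\varepsilon x_1(1)$ from the cost. The singular arc then ends in a bang arc $u=s$ of length $\Delta$, where $s(\gamma\Delta+\Delta^2/2)=\varepsilon$. So the arc structure changes, and the control is Lipschitz in $L_1$ but discontinuous in $L_\infty$.

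If $\alpha=1$, then $S=\emptyset$, and regularity holds exactly when $\gamma>0$. For $\gamma<0$, the form $Q$ is nondegenerate on both $\mathcal V_{\min}$ and $\mathcal V_{\max}$, but its indices are $0$ and $1$. Correspondingly, the same perturbation with small $\varepsilon>0$ has two extremals near $u^*$. One is $u\equiv1$. The other ends in an arc $u=-1$ of length $\Delta$, where $2|\gamma|\Delta-\Delta^2=\varepsilon$.

Finally, let $\alpha=0$ and $\gamma=1$. Every $v$ with $|v|\le1$ solves the system in which the maximum condition is perturbed by $e=-\Lambda v$, and $\|\ddot e\|_1=\|v\|_1$. For $v=\varepsilon\sin nt$, the ratio $\|v\|_1/\|e\|_{1,\infty}$ is unbounded as $n\to\infty$. So the space $W^2_1$ for this perturbation cannot be replaced by $W^1_\infty$.
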